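\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\clip}{clip}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bth}{\boldsymbol{\theta}}

\begin{document}

\title{A Short Proof of Capped Water-Filling for Distributed Detection over Blockchain-aided Internet of Things}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang and Zhang bounded the detection performance of a blockchain-aided Internet of Things (BIoT) under attack by minimizing a Kullback-Leibler divergence over a relaxed set of attacks. Their main theorem states that the optimal solutions satisfy four coupled families of capped water-filling equations. We give a short proof under the same assumptions: a finite alphabet, strictly positive honest-data distributions, and any device-capture probability $0<\alpha\le1$. Each water level is chosen as a largest likelihood ratio, and one transfer of probability between two outcomes verifies the equations. The argument treats all four families, allows outcomes of zero probability, and needs no Lagrange multipliers. Separately, we prove that their coordinate descent algorithm converges to an optimal solution whenever every outcome initially has positive probability under both hypotheses. This condition is automatic for $\alpha<1$, and an example shows that it cannot be omitted for $\alpha=1$.
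\end{abstract}

\section{Introduction}

Internet of Things (IoT) networks base decisions on reports from many inexpensive devices. In a blockchain-aided IoT (BIoT), the reports are kept in a replicated ledger, so that no single fusion center has to be trusted. Two weaknesses remain. A captured device can sign false reports, and a double-spending attack (DSA) can replace blocks that are already in the ledger.

Jiang and Zhang \cite{JZ} studied binary detection against an adversary who uses both weaknesses. They measured performance by the Kullback-Leibler divergence (KLD) between the distributions of the stored data under the two hypotheses. Minimizing this KLD over attacks is in general a nonconvex problem, so they passed to a convex relaxation whose value bounds the worst case from below. Their main result \cite[Theorem 1]{JZ} describes the optimal solutions of the relaxation by capped water-filling equations. The purpose of this paper is to give an elementary proof of that result.

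\subsection{Summary of Results and Main Contributions}

Theorem \ref{thm:main} is the theorem of Jiang and Zhang, under their standing assumptions (Assumption \ref{as}), together with an expression for the water levels. The proof in \cite{JZ} establishes convexity, checks a Slater condition, and writes Karush-Kuhn-Tucker conditions with two multipliers per outcome and one more for the budget. Four claims then settle one family of equations, and the other three families are left to analogy.

Our proof, in Appendix \ref{app:main}, uses none of this machinery. We read each equation as a threshold rule and take the threshold to be the largest likelihood ratio among the outcomes in use. If the rule failed, moving a little probability between two outcomes would lower the KLD. When all devices are captured, the ratios could have zero denominators. The order of the argument removes this difficulty: finiteness of the KLD suffices for the equations under $\cH_0$, and these equations supply the positivity needed under $\cH_1$.

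We add two complements, neither of which is used for Theorem \ref{thm:main}. Call a feasible point \emph{positive} if it gives every outcome positive probability under both hypotheses. At a positive point the equations also imply optimality (Proposition \ref{prop}). From a positive initial point, the algorithm of \cite{JZ} converges to an optimal solution (Theorem \ref{thm:alg}). Both statements can fail without positivity.

\subsection{Related Work}

Water-filling attacks on conventional sensor networks were derived in \cite{MMT}, and an estimation counterpart of \cite{JZ} is studied in \cite{VJZ}. Similar structures appear in robust testing, beginning with \cite{Huber,Kassam}. For one density band per hypothesis, Fau\ss{} and Zoubir \cite[Theorem 4]{FZ1} show that solutions of clipped fixed-point equations exist and are least favorable, and they compute them by alternating updates. In \cite{FZ2} they give first-order optimality conditions and coordinate descent methods for general convex functionals under band constraints. G\"ul \cite{Gul} derives the band solution from Lagrangian conditions. In the problem considered here, each distribution is a sum of several separately constrained pieces, and the equations are required at every minimizer. We know of no earlier proof of this particular theorem other than that in \cite{JZ}.

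The transfer step is classical. It is the usual argument for Gibbs' lemma in resource allocation, see \cite{Pat}, and Xing \emph{et al.} \cite[Lemma 1]{Xing} use it to derive water-filling for separable objectives with continuous derivatives. Our contribution is to reduce the whole coupled theorem, including its singular boundary cases, to one such step.

The convergence result \cite[Theorem 2]{JZ} is obtained by citing \cite{LT}, on the ground that the objective is twice continuously differentiable. This smoothness can fail when all devices are captured, which is why we include a direct proof. The potential in that proof is a weighted form of the sum of pairwise distances used for gossip algorithms \cite{Liu}. Monotone sums of sorted values play a similar role in \cite{HT}.

Section \ref{sec:model} recalls the models, and Section \ref{sec:opt} states the relaxed problem and the results. Section \ref{sec:num} gives an example, and Section \ref{sec:con} concludes. The appendices contain the proofs.

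\section{Blockchain-aided IoT Network and Adversary Models}\label{sec:model}

We recall the parts of the models of \cite{JZ} that determine the distribution of the stored data.

\subsection{Detection Network Model}

In each sampling interval, each of $N$ devices reports a symbol from a finite alphabet $\cK$. Block $l$ stores the reports of interval $l$, and a decision is made once the longest branch has $L$ blocks. Honest symbols are independent, with probability mass function (PMF) $\bq^H$ under $\cH_0$ and $\bp^H$ under $\cH_1$.

\subsection{Adversary Model}

When $L_0$ blocks have been built, each device has been captured independently with probability $\alpha$. All later symbols of captured devices are falsified. Independently, a DSA succeeds with probability $P_s$, in which case their symbols are falsified in all blocks $l\ge L_A$. Falsified symbols are independent, with PMF $\bq^B$ under $\cH_0$ and $\bp^B$ under $\cH_1$. The following conditions of \cite{JZ} are in force throughout.

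\begin{assumption}\label{as}
The PMFs $\bp^H$ and $\bq^H$ are strictly positive, $0<\alpha\le1$, $0\le P_s\le1$, and $0\le L_A\le L_0<L$.
\end{assumption}

\section{Optimal Attacking Strategy and Guaranteed Detection Performance}\label{sec:opt}

Let $i\in\cI$ index the possible data arrays $(r^{(j)}_{i,l})_{j,l}\in\cK^{N\times L}$, which we call outcomes. Identify each $m\in\cM\triangleq\{1,\dots,2^N-1\}$ with the nonempty set of devices marked by its binary digits. This is the captured set with probability $\pi_m\triangleq\alpha^{|m|}(1-\alpha)^{N-|m|}$, where $0^0=1$. For a PMF $\bp$ on $\cK$, put
\begin{equation}\label{eq:h}
h_{i,m}(\bp,\ell)\triangleq\prod_{(j,l):\ j\notin m\ \text{or}\ l\le\ell}\bp\big(r^{(j)}_{i,l}\big).
\end{equation}
The coefficients of \cite{JZ} are
\begin{align*}
\Psi_i&\triangleq(1-\alpha)^N\prod_{j,l}\bp^H\big(r^{(j)}_{i,l}\big),&
\Theta_i&\triangleq(1-\alpha)^N\prod_{j,l}\bq^H\big(r^{(j)}_{i,l}\big),\\
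\Gamma_{i,m}&\triangleq P_s\pi_m h_{i,m}(\bp^H,L_A-1),&
\Delta_{i,m}&\triangleq P_s\pi_m h_{i,m}(\bq^H,L_A-1),\\
\Lambda_{i,m}&\triangleq(1-P_s)\pi_m h_{i,m}(\bp^H,L_0),&
\Phi_{i,m}&\triangleq(1-P_s)\pi_m h_{i,m}(\bq^H,L_0).
\end{align*}
Let $\cM_\Gamma=\cM_\Delta\triangleq\{m:P_s\pi_m>0\}$ and $\cM_\Lambda=\cM_\Phi\triangleq\{m:(1-P_s)\pi_m>0\}$. The variable $\bth$ consists of vectors $\bP^{(1)}_m,\bP^{(2)}_m,\bQ^{(1)}_m,\bQ^{(2)}_m$ indexed by $\cI$, with $m$ in $\cM_\Gamma,\cM_\Lambda,\cM_\Delta,\cM_\Phi$, respectively. Sums over $m$ always run over the corresponding set. Define
\begin{equation}\label{eq:AB}
\begin{aligned}
A_i&\triangleq\Theta_i+\sum_m\Delta_{i,m}Q^{(1)}_{i,m}+\sum_m\Phi_{i,m}Q^{(2)}_{i,m},\\
B_i&\triangleq\Psi_i+\sum_m\Gamma_{i,m}P^{(1)}_{i,m}+\sum_m\Lambda_{i,m}P^{(2)}_{i,m}.
\end{aligned}
\end{equation}
The relaxed problem is
\begin{subequations}\label{eq:prob}
\begin{align}
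\min_{\bth}\quad&D_1(\bth)\triangleq\sum_{i\in\cI}A_i\ln\frac{A_i}{B_i}\\
\text{s.t.}\quad&\text{every entry of $\bth$ lies in $[0,1]$},\\
&\sum_i\Gamma_{i,m}P^{(1)}_{i,m}=\sum_i\Delta_{i,m}Q^{(1)}_{i,m}=P_s\pi_m,\quad m\in\cM_\Gamma,\label{eq:b1}\\
&\sum_i\Lambda_{i,m}P^{(2)}_{i,m}=\sum_i\Phi_{i,m}Q^{(2)}_{i,m}=(1-P_s)\pi_m,\quad m\in\cM_\Lambda.\label{eq:b2}
\end{align}
\end{subequations}
As usual, $0\ln(0/b)=0$ for $b\ge0$, and $a\ln(a/0)=\infty$ for $a>0$. The constraints make $A$ and $B$ PMFs on $\cI$.

An attack $(\bp^B,\bq^B)$ induces a point $\bth$ as follows. Each entry is the product of $\bp^B(r^{(j)}_{i,l})$ for a $\bP$-vector, or of $\bq^B(r^{(j)}_{i,l})$ for a $\bQ$-vector, over the positions omitted from the corresponding product \eqref{eq:h}. This point is feasible because a product PMF sums to one, and its $A$ and $B$ are the distributions of the stored data under $\cH_0$ and $\cH_1$. Thus the value of \eqref{eq:prob} is a lower bound on the KLD under every attack. Uniform $\bp^B$ and $\bq^B$ give $B_i>0$ for all $i$, so the value is finite. It is attained because $D_1$ is lower semicontinuous and the feasible set is compact.

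Write $\clip(z)\triangleq\min\{\max\{z,0\},1\}$.

\begin{theorem}[Jiang and Zhang]\label{thm:main}
Under Assumption \ref{as}, for every optimal solution of \eqref{eq:prob} there are positive constants $\zeta^{(1)}_{\bp,m},\zeta^{(2)}_{\bp,m},\zeta^{(1)}_{\bq,m},\zeta^{(2)}_{\bq,m}$ such that, for all $i\in\cI$,
\begin{subequations}\label{eq:wf}
\begin{align}
P^{(1)}_{i,m}&=\clip\Bigg(\frac{\zeta^{(1)}_{\bp,m}A_i-\Psi_i-\sum_{m'}\Lambda_{i,m'}P^{(2)}_{i,m'}-\sum_{m'\ne m}\Gamma_{i,m'}P^{(1)}_{i,m'}}{\Gamma_{i,m}}\Bigg),&&m\in\cM_\Gamma,\\
P^{(2)}_{i,m}&=\clip\Bigg(\frac{\zeta^{(2)}_{\bp,m}A_i-\Psi_i-\sum_{m'}\Gamma_{i,m'}P^{(1)}_{i,m'}-\sum_{m'\ne m}\Lambda_{i,m'}P^{(2)}_{i,m'}}{\Lambda_{i,m}}\Bigg),&&m\in\cM_\Lambda,\\
Q^{(1)}_{i,m}&=\clip\Bigg(\frac{\zeta^{(1)}_{\bq,m}B_i-\Theta_i-\sum_{m'}\Phi_{i,m'}Q^{(2)}_{i,m'}-\sum_{m'\ne m}\Delta_{i,m'}Q^{(1)}_{i,m'}}{\Delta_{i,m}}\Bigg),&&m\in\cM_\Delta,\\
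Q^{(2)}_{i,m}&=\clip\Bigg(\frac{\zeta^{(2)}_{\bq,m}B_i-\Theta_i-\sum_{m'}\Delta_{i,m'}Q^{(1)}_{i,m'}-\sum_{m'\ne m}\Phi_{i,m'}Q^{(2)}_{i,m'}}{\Phi_{i,m}}\Bigg),&&m\in\cM_\Phi.
\end{align}
\end{subequations}
In particular, with these constants the right-hand sides satisfy \eqref{eq:b1} and \eqref{eq:b2}. For $\nu=1,2$, one may take
\begin{equation}\label{eq:levels}
\zeta^{(\nu)}_{\bp,m}=\max\big\{B_i/A_i: P^{(\nu)}_{i,m}>0\big\},\qquad
\zeta^{(\nu)}_{\bq,m}=\max\big\{A_i/B_i: Q^{(\nu)}_{i,m}>0\big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

The four families can be written as one. Call each vector $x=\bP^{(\nu)}_m$ or $x=\bQ^{(\nu)}_m$ a \emph{component}. It is constrained only by $0\le x_i\le1$ and its budget $\sum_ic_ix_i=w$ from \eqref{eq:b1} or \eqref{eq:b2}, where $w>0$ and all $c_i>0$. Put $(Z,W)=(A,B)$ for a $\bQ$-component and $(Z,W)=(B,A)$ for a $\bP$-component. Then $Z_i\ge c_ix_i$, and neither $Z_i-c_ix_i$ nor $W_i$ depends on $x$. The equation for $x$ in \eqref{eq:wf}, with level $\zeta$, reads
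\begin{equation}\label{eq:fix}
x_i=\clip\Big(x_i+\frac{\zeta W_i-Z_i}{c_i}\Big),\qquad i\in\cI.
\end{equation}

We turn to the two complements. Recall that a feasible point is positive if $A_i,B_i>0$ for all $i$. When $\alpha<1$, every feasible point is positive because $\Theta_i,\Psi_i>0$.

\begin{proposition}\label{prop}
Under Assumption \ref{as}, a positive feasible point that satisfies \eqref{eq:wf} with positive levels is optimal for \eqref{eq:prob}.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:prop}.
\end{IEEEproof}

The coordinate descent method \cite[Algorithm 1]{JZ} starts from the point induced by some $(\bp^B,\bq^B)$. Without its stopping test, it repeats the following sweep indefinitely. For $m=1,\dots,2^N-1$, visit $\bP^{(1)}_m,\bP^{(2)}_m,\bQ^{(1)}_m,\bQ^{(2)}_m$ in this order, skipping absent components. Replace the visited component by the right-hand side of \eqref{eq:fix}, with $\zeta$ chosen to meet its budget. Every entry is nondecreasing in $\zeta$, so all such choices give the same update.

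\begin{theorem}\label{thm:alg}
Under Assumption \ref{as}, suppose that the initial point is positive. This holds if $\alpha<1$, or if the initial $\bp^B$ and $\bq^B$ are strictly positive. Then every update is well defined, the iterates converge to an optimal solution of \eqref{eq:prob}, and their objective values converge to the optimal value.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:alg}.
\end{IEEEproof}

\section{Numerical Example}\label{sec:num}

Positivity cannot be omitted from Proposition \ref{prop} or Theorem \ref{thm:alg}. Take $\cK=\{0,1\}$, $N=1$, $L=2$, $L_A=L_0=1$, $\alpha=1$, $P_s=\frac15$, $\bq^H=(\frac34,\frac14)$, and $\bp^H=(\frac14,\frac34)$. List the outcomes as $00,10,01,11$ and drop the index $m$. Then $\Theta=\Psi=0$ and
\[
\Gamma=\Delta=\tfrac15(1,1,1,1),\qquad\Phi=\tfrac15(3,1,3,1),\qquad\Lambda=\tfrac15(1,3,1,3).
\]
The feasible point $\bP^{(1)}=\bQ^{(1)}=\frac14(1,1,1,1)$, $\bP^{(2)}=(1,\frac13,1,\frac13)$, $\bQ^{(2)}=(\frac13,1,\frac13,1)$ makes $A$ and $B$ uniform. Hence the optimal value is zero.

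Now start the algorithm from $\bp^B=\bq^B=(1,0)$, so that $\bP^{(1)}=\bQ^{(1)}=(1,0,0,0)$ and $\bP^{(2)}=\bQ^{(2)}=(1,1,0,0)$. The first sweep changes only $\bQ^{(1)}$, to $(0,1,0,0)$, and gives
\[
A=\tfrac15(3,2,0,0),\qquad B=\tfrac15(2,3,0,0),\qquad D_1=\tfrac15\ln\tfrac32\approx0.081.
\]
This point satisfies \eqref{eq:wf} with $\zeta^{(1)}_{\bp}=\zeta^{(1)}_{\bq}=\frac23$ and $\zeta^{(2)}_{\bp}=\zeta^{(2)}_{\bq}=\frac32$. The algorithm therefore stays there, although the point is not optimal. For $\alpha=1$, the arbitrary initialization allowed in \cite[Algorithm 1]{JZ} thus needs a restriction. Theorem \ref{thm:main} is unaffected.

\section{Conclusion}\label{sec:con}

Under the original assumptions, the capped water-filling theorem of Jiang and Zhang follows from one transfer of probability, applied first under $\cH_0$ and then under $\cH_1$. The equations also certify optimality at positive points, and iterating them from a positive point converges to an optimal solution of the relaxed problem.

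\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix an optimal solution and a component $x$. Since $0\le x_i\le1$, equation \eqref{eq:fix} says exactly that, for all $i$,
\begin{equation}\label{eq:thr}
Z_i>\zeta W_i\ \Longrightarrow\ x_i=0,\qquad\qquad
Z_i<\zeta W_i\ \Longrightarrow\ x_i=1.
\end{equation}
We prove \eqref{eq:thr} under the following condition, which is checked at the end:
\begin{equation}\label{eq:supp}
W_i>0\quad\text{whenever}\quad Z_i>0.
\end{equation}

The budget is positive, so $x_k>0$ for some $k$. Every such $k$ has $Z_k\ge c_kx_k>0$ and hence $W_k>0$. Among them choose $k$ with the largest ratio $Z_k/W_k$, and let $\zeta>0$ be this ratio, as in \eqref{eq:levels}. The first implication in \eqref{eq:thr} holds by this choice.

Suppose that the second fails, so that $Z_i<\zeta W_i$ and $x_i<1$ for some $i$. Then $W_i>0$ and $i\ne k$. Increase $x_i$ by $\epsilon/c_i$ and decrease $x_k$ by $\epsilon/c_k$. For small $\epsilon\ge0$ the point remains feasible, and $D_1$ is finite and continuous in $\epsilon$. For small $\epsilon>0$,
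\begin{equation}\label{eq:der}
\frac{dD_1}{d\epsilon}=g\Big(\frac{Z_i+\epsilon}{W_i}\Big)-g\Big(\frac{Z_k-\epsilon}{W_k}\Big),\qquad
g(s)\triangleq\begin{cases}1+\ln s&\text{for a $\bQ$-component},\\-1/s&\text{for a $\bP$-component}.\end{cases}
\end{equation}
This derivative is negative for all sufficiently small $\epsilon>0$, because $g$ is strictly increasing and $Z_i/W_i<Z_k/W_k$. That contradicts optimality and proves \eqref{eq:thr}.

It remains to check \eqref{eq:supp}. Since the optimal value is finite, $A_i>0$ implies $B_i>0$. So \eqref{eq:supp}, and with it \eqref{eq:thr}, holds for every $\bQ$-component, and there is at least one because $\alpha>0$. If $A_i=0<B_i$, the second implication in \eqref{eq:thr} for that component would give $x_i=1$, and thus $A_i\ge c_i>0$, a contradiction. Hence $B_i>0$ implies $A_i>0$, which is \eqref{eq:supp} for the $\bP$-components. \hfill$\blacksquare$

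\section{Proof of Proposition \ref{prop}}\label{app:prop}

For $a,b\ge0$ and $s>0$, the inequality $\ln t\ge1-1/t$ gives $a\ln(a/b)\ge(1+\ln s)a-sb$, with equality when $a=sb$. Let $\bth$ be the given point and $\tilde\bth$ any feasible point. Taking $s=A_i/B_i$ in the $i$-th term yields
\[
D_1(\tilde\bth)-D_1(\bth)\ge\sum_x\sum_i g(Z_i/W_i)\,c_i(\tilde x_i-x_i)
=\sum_x\sum_i\big[g(Z_i/W_i)-g(\zeta)\big]c_i(\tilde x_i-x_i).
\]
Here $x$ runs over the components, each with its own $c,Z,W,\zeta$ and with $g$ as in \eqref{eq:der}. The equality holds because $x$ and $\tilde x$ meet the same budget. By \eqref{eq:thr}, every term of the last sum is nonnegative. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

\emph{Step 1: The updates are well defined.}
Consider an update of $x$ at a positive point, and mark the new quantities by primes. The right-hand side of \eqref{eq:fix} is continuous in $\zeta$. It is entrywise at most $x$ for $\zeta=\min_iZ_i/W_i$ and at least $x$ for $\zeta=\max_iZ_i/W_i$. Hence some level between these values meets the budget, and we use such a level. The new value $Z'_i=Z_i+c_i(x'_i-x_i)$ lies between $Z_i$ and $\zeta W_i$. By induction, all iterates are positive, and all ratios $A_i/B_i$, $B_i/A_i$ and all levels stay in a fixed interval $[1/\kappa,\kappa]$.

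\emph{Step 2: The iterates converge.}
Let $G\triangleq\sum_{i<j}|A_iB_j-A_jB_i|$. This quantity is symmetric in $A$ and $B$ and does not depend on the numbering of the outcomes. For a given update, number the outcomes so that $Z'_i/W_i$ is nondecreasing and those with $Z_i<\zeta W_i$ are $1,\dots,s$. This is possible because their new ratios are at most $\zeta$, while the other new ratios are at least $\zeta$. Put
\[
\gamma_j\triangleq\sum_{i<j}W_i-\sum_{i>j}W_i,\qquad
\gamma\triangleq\sum_{i\le s}W_i-\sum_{i>s}W_i.
\]
Then $G\ge\sum_{i<j}(Z_jW_i-Z_iW_j)=\sum_j\gamma_jZ_j$, and the ordering gives $G'=\sum_j\gamma_jZ'_j$. For $j\le s$ we have $\gamma_j-\gamma\le-W_j$ and $Z_j\le Z'_j$. For $j>s$ we have $\gamma_j-\gamma\ge W_j$ and $Z_j\ge Z'_j$. Since $\sum_jZ_j=\sum_jZ'_j$,
\[
G-G'\ge\sum_j(\gamma_j-\gamma)(Z_j-Z'_j)\ge\sum_jW_jc_j|x_j-x'_j|
\ge\frac1{2\kappa}\sum_jc_j^2\,\big|x_j^2-(x'_j)^2\big|,
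\]
where the last step uses $2\kappa W_j\ge Z_j+Z'_j\ge c_j(x_j+x'_j)$. As $G\ge0$, summing over all updates shows that the square of each entry of $\bth$ has finite total variation. The entries are nonnegative, so the iterates converge to a feasible point $\bar\bth$. Their objective values converge to $D_1(\bar\bth)$, because $a\ln(a/b)$ is continuous on the closed cone $0\le b/\kappa\le a\le\kappa b$.

\emph{Step 3: The limit is optimal.}
By continuity, each component of $\bar\bth$ satisfies \eqref{eq:fix}, and hence \eqref{eq:thr}, for every accumulation point $\zeta$ of its levels. If $\bar\bth$ is positive, it is optimal by Proposition \ref{prop}. This covers $\alpha<1$. If $A=B$ at $\bar\bth$, then $D_1(\bar\bth)=0$, which is also optimal. It remains to show that $\bar\bth$ is positive when $\alpha=1$ and $A\ne B$ there.

In this case $\Theta=\Psi=0$ and only $m=2^N-1$ occurs. A sweep updates one or two $\bP$-components and then one or two $\bQ$-components. Fix either group, let $x$ be its last component, and let $\zeta$ be an accumulation point of the levels of $x$. We show that $\zeta>1$, evaluating everything at $\bar\bth$.

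Suppose that $\zeta\le1$. Since $Z$ and $W$ are distinct PMFs, $Z_k>W_k$ for some $k$, and \eqref{eq:thr} gives $x_k=0$. The group must then contain an earlier component $y$ with $y_k>0$. By \eqref{eq:thr}, any accumulation point $\eta$ of the levels of $y$ satisfies $\eta W_k\ge Z_k>W_k$, so $\eta>1$. Wherever $x_i>0$ we have $0<Z_i\le\zeta W_i<\eta W_i$, and hence $y_i=1$. Thus $y\ge x$ entrywise, with strict inequality at $k$. But the two budgets read
\[
\sum_ih_{i,m}(\bp,L_A-1)\,y_i=1=\sum_ih_{i,m}(\bp,L_0)\,x_i,
\]
where $\bp$ is $\bp^H$ or $\bq^H$ according to the group. This is impossible, since $h_{i,m}(\bp,L_A-1)\ge h_{i,m}(\bp,L_0)>0$.

Consequently, from some sweep on, the last update in each group has level greater than one. After such an update, either $x'_i=1$ or $Z'_i\ge\zeta W_i$. Therefore $Z'_i\ge\min\{c_{\min},W_i\}$, where $c_{\min}>0$ is the smallest weight of any component. The two groups alternate, so $A_i$ and $B_i$ stay bounded away from zero at the ends of sweeps. Hence $\bar\bth$ is positive. \hfill$\blacksquare$

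\end{document}
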